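\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\noindent{\it Proof: }}{\qed\medskip}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CH}{\mathcal{C}(\mathcal{H})}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\begin{frontmatter}

\title{On a Counting Proof of the Margin Bound for Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The margin bound of \citet{GZ13} controls the error of every voting classifier by its empirical margin distribution, at the fast rate $O(\ln m/m)$ when few of the $m$ training examples have small margin. Its existing proofs replace the classifier by a randomly sampled vote, apply a deviation inequality to that vote, and use Hoeffding's inequality twice to return to the original classifier. In this paper, we prove the bound without these steps. A short induction counts the ways in which voting classifiers can split a set of examples into errors and large-margin examples. Multiplying out one product and applying Markov's inequality then turns this count into a generalization bound. The proof is self-contained, holds for all margins at once, and gives smaller constants than the original. The same inequality implies the other three main margin bounds of Gao and Zhou, including those for finite VC-dimension.
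\end{abstract}

\begin{keyword}
boosting \sep voting classifiers \sep margin theory \sep generalization bounds
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

\texttt{AdaBoost} \citep{FS97} predicts by a weighted vote of base classifiers, and its test error often continues to fall after the vote has fitted the training sample. \citet{SFBL98} attributed this to growing margins, and proved an $O(\sqrt{\ln m/m})$ bound in terms of the margin distribution. \citet{Bre99} questioned the explanation: he obtained the faster rate $O(\ln m/m)$ from the minimum margin alone, yet found that maximizing this margin did not improve prediction. \citet{GZ13} answered with a margin distribution bound that attains Breiman's rate. That bound is the main theorem of their paper, and we recall it as Theorem~\ref{thm:gz1}.

All the proofs of this bound that we know, including the short PAC-Bayesian one of \citet{BG22}, follow the plan of \citet{SFBL98}. They introduce a second classifier, the average of $N$ randomly drawn base classifiers, and prove that it generalizes. They then compare it with the given classifier, once under the distribution and once on the sample, and tune $N$ to balance the resulting errors.

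In this paper, we give a proof that works with the given classifier throughout. For a classifier $f$ with generalization error $p$, consider the product
\[
\prod_{i=1}^m\big(1-\lambda+\lambda p+\lambda I[y_if(x_i)\geq\theta]\big),\qquad 0\leq\lambda\leq1 .
\]
If $p$ is much larger than the fraction of training margins below $\theta$, then the product is exponentially large for a suitable $\lambda$. On the other hand, each term of its expansion is, up to a weight, the probability that $f$ errs on one set of examples and has margin at least $\theta$ on another. Voting classifiers realize only polynomially many such patterns. Hence the product is polynomially bounded in expectation, even after we maximize over $f$ and $\lambda$. Comparing the two estimates proves the theorem.

Sections~\ref{sec:not} and~\ref{sec:back} fix the notations and review the earlier bounds and their proofs. Section~\ref{sec:sep} states the two facts on which our argument rests, and Section~\ref{sec:main} states the margin bounds. Section~\ref{sec:pf} contains the proofs, and Section~\ref{sec:con} concludes.

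\section{Notations}\label{sec:not}

Let $D$ be a distribution on $\mathcal{X}\times\{-1,+1\}$, and let the sample $S$ consist of $m$ independent examples $(x_1,y_1),\ldots,(x_m,y_m)$ drawn from $D$. The symbols $\Pr_D$ and $\Pr_S$ refer to one example $(x,y)$, drawn from $D$ and uniformly from $S$, respectively. We write $E$ for expectation over the draw of $S$, $I[\cdot]$ for an indicator, and $[m]$ for $\{1,\ldots,m\}$.

Let $\cH$ be a set of base classifiers $h\colon\mathcal{X}\to\{-1,+1\}$. A \emph{voting classifier} is an element $f=\sum_j\alpha_jh_j$ of the convex hull $\CH$, and its \emph{margin} on $(x,y)$ is $yf(x)$. When $f$ and $\theta$ are clear, we abbreviate
\[
p=\Pr_D[yf(x)<0]\quad\text{and}\quad q=\Pr_S[yf(x)<\theta].
\]

Throughout, $M$ is an upper bound on the number of distinct restrictions of $\cH$ to any $m$ points. For finite $\cH$ we take $M=|\cH|$. In this case every random quantity below is a function of the finite table $(y_ih(x_i))_{i,h}$, so no question of measurability arises. For infinite $\cH$ we make the customary assumption that the events and suprema considered are measurable.

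\section{Background}\label{sec:back}

Our goal is the following theorem, with its constants and its uniformity in $\theta$.

\begin{theorem}\citep[Theorem 8]{GZ13}\label{thm:gz1}
Let $\cH$ be finite, $m\geq5$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\CH$ satisfy
\[
p\leq\frac2m+\inf_{\theta\in(0,1]}\left[q+\frac{7\mu+3\sqrt{3\mu}}{3m}+\sqrt{\frac{3\mu}{m}\,q}\right],
\]
where $\mu=8\theta^{-2}\ln m\ln(2|\cH|)+\ln(2|\cH|/\delta)$.
\end{theorem}

The same paper has a companion bound involving the average margin $\bar\theta=\frac1m\sum_iy_if(x_i)$ and a variance term.

\begin{theorem}\citep[Theorem 9]{GZ13}\label{thm:gz2}
Under the same assumptions, with probability at least $1-\delta$, all $f\in\CH$ satisfy
\[
p\leq\frac1{m^{50}}+\inf_{\theta\in(0,1]}\left[q+m^{-2/(1-\bar\theta^2+\theta/9)}+\frac{3\sqrt\mu}{m^{3/2}}+\frac{7\mu}{3m}+\sqrt{\frac{3\mu}{m}\hat{\mathcal I}(\theta)}\right],
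\]
where $\mu=144\theta^{-2}\ln m\ln(2|\cH|)+\ln(2|\cH|/\delta)$ and $\hat{\mathcal I}(\theta)=q\Pr_S[yf(x)\geq2\theta/3]$.
\end{theorem}

Theorems 10 and 11 of \citet{GZ13} are the \emph{VC versions} of these two results, proved there for $\cH$ of VC-dimension $V$ with $m>V$. In them $7\mu$ becomes $19\mu$, and $\mu$ becomes, respectively,
\begin{align*}
&8\theta^{-2}\ln m\,\big(\ln2+V\ln(2em/V)\big)+\ln\big((8+64\theta^{-2}\ln m)/\delta\big),\\
&144\theta^{-2}\ln m\,\big(\ln2+V\ln(2em/V)\big)+\ln\big((8+576\theta^{-2}\ln m)/\delta\big).
\end{align*}

The existing proofs differ mainly in how they treat the sampled vote. Gao and Zhou use an empirical Bernstein bound, which they derive from Bennett's inequality and a concentration inequality for self-bounding functions. Their VC versions need a double sample argument as well. \citet{BG22}, building on the approach of \citet{LSM01}, use a PAC-Bayes theorem and obtain essentially Theorem~\ref{thm:gz1} for a fixed margin; see also \citet{BZG22}. One can also use the Chernoff or Bernstein inequality with a union bound over all sampled votes, as \citet{LS25} observe. These last two routes are the simplest that we know.

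Later work has concentrated on the logarithmic factors, with unspecified constants. \citet{LS25} determined the optimal factors for finite $\cH$ by adding a Rademacher analysis to the sampling argument. For VC-dimension $V$, \citet{HL25} obtained a complexity term of order $V\theta^{-2}\ln t\,(\ln\ln t)^2$, where $t=\theta^2m/V$.

The work closest to ours in method is that of \citet{Hog26}, who removed the factor $(\ln\ln t)^2$ in the case $q=0$. He adjoins a ghost sample on which the classifier always errs, and counts the subsets of the pooled sample that could play this role. \citet{HK26} use a similar reduction for the hard-margin SVM. Both arguments require every training example to have large margin, and so they do not give Theorem~\ref{thm:gz1}.

\section{The Separation Bounds}\label{sec:sep}

Fix $\theta\geq0$ and index sets $J\subseteq A\subseteq[m]$. We say that $f$ \emph{separates $J$ in $A$} if
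\[
y_if(x_i)<0\ \text{ for } i\in J\qquad\text{and}\qquad y_if(x_i)\geq\theta\ \text{ for } i\in A\setminus J .
\]
Let $N_\theta(A)$ be the number of subsets $J$ that are separated in $A$ by some $f\in\CH$. These are subsets of the kind counted by \citet{Hog26}. Our first bound is deterministic, and is proved in Section~\ref{sec:pf:count}.

\begin{theorem}\label{thm:count}
If $d\geq1$ is an integer and $\ln M\leq d\theta^2/8$, then $N_\theta(A)\leq(m+1)^d$ for every sample and every $A\subseteq[m]$.
\end{theorem}

Estimates of this order are known: \citet{Zha02} derived covering numbers from the mistake bounds of algorithms such as Winnow \citep{Lit88}. Our proof is a direct form of that idea. It uses the recursion of \citet{Sau72} with entropy in the place of a dimension; compare also \citet{BPS09}.

The second bound connects the count with the generalization error. For $f\in\CH$ and $\lambda\in[0,1]$, put
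\[
W_\theta(f,\lambda)=\prod_{i=1}^m\Big(1-\lambda+\lambda\Pr_D[yf(x)<0]+\lambda I[y_if(x_i)\geq\theta]\Big).
\]
The factors are nonnegative and nonincreasing in $\theta$, so $W_\theta$ is nonincreasing in $\theta$.

\begin{theorem}\label{thm:prod}
If $N_\theta(A)\leq B$ for every sample and every $A\subseteq[m]$, then
\[
E\Big[\sup_{f\in\CH,\ \lambda\in[0,1]}W_\theta(f,\lambda)\Big]\leq(m+1)B .
\]
\end{theorem}

This inequality, proved in Section~\ref{sec:pf:prod}, is the step that we believe to be new. For one fixed $f$, such products are familiar as the capital of a gambler who bets against a hypothesized mean \citep{WR24}. The summand $1-\lambda$ lets a term of the expansion ignore an example, and this is how the examples of small margin are handled. The effect resembles the random deletion technique of \citet{CS89}.

\section{Main Results}\label{sec:main}

The two separation bounds yield the following margin bound, whose proof is in Section~\ref{sec:pf:main}.

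\begin{theorem}\label{thm:main}
Let $m\geq5$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $f\in\CH$ and all $\theta>0$, the quantities $p=\Pr_D[yf(x)<0]$ and $q=\Pr_S[yf(x)<\theta]$ satisfy
\begin{equation}\label{eq:main}
p\leq q+\sqrt{\frac{2\nu}{m}\,q(1-q)}+\frac{2\nu}{m},
\end{equation}
where
\[
\nu=\Big(\frac{8\ln M}{\theta^2}+4\Big)\ln m+\ln\frac1\delta .
\]
\end{theorem}

A term-by-term comparison, made in Section~\ref{sec:pf:cor}, recovers the bounds of Gao and Zhou.

\begin{corollary}\label{cor:gz}
Theorem~\ref{thm:main} implies Theorems~\ref{thm:gz1} and~\ref{thm:gz2}, and also their VC versions for $1\leq V\leq m$.
\end{corollary}

The comparison does not use the average margin term of Theorem~\ref{thm:gz2}, so that term can be deleted.

The simplification can be stated precisely. Even the shortest sampling proofs need the random vote, two applications of Hoeffding's inequality, and a PAC-Bayes theorem or a Chernoff bound over all votes. They must also choose $N$ and carry two approximation errors through the final inequality. Here all of this is replaced by one induction and one expansion of a product, and no concentration inequality is quoted. The two approaches share only their routine last steps: a union bound over the scale of $\theta$, and a one-variable estimate (here Lemma~\ref{lem:calc}). Moreover, finite and VC classes now have the same proof, since they differ only in the value of $M$.

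Theorem~\ref{thm:main} keeps the factor $\ln m$ of Theorem~\ref{thm:gz1}, and does not recover the finer logarithms of \citet{LS25}. However, Theorem~\ref{thm:prod} accepts any bound on $N_\theta$. With the count of \citet{Hog26} in place of Theorem~\ref{thm:count}, it gives the following by-product, proved in Section~\ref{sec:pf:vc}.

\begin{theorem}\label{thm:vc}
There is a universal constant $c$ with the following property. Let $\cH$ have VC-dimension $V\geq1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Eqn.~\ref{eq:main} holds for all $f\in\CH$ and all $\theta\in(0,1]$ such that $d=\lceil cV/\theta^2\rceil\leq m$, with
\[
\nu=3d\ln\frac{em}{d}+\ln\frac1\delta .
\]
\end{theorem}

Thus the factor $(\ln\ln t)^2$ of \citet{HL25} can be removed for every value of $q$.

\section{Proofs}\label{sec:pf}

Sections~\ref{sec:pf:count}--\ref{sec:pf:cor} form the complete proof of Theorem~\ref{thm:gz1}.

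\subsection{Proof of Theorem~\ref{thm:count}}\label{sec:pf:count}

Identify base classifiers that agree on the sample. A voting classifier is then given by a probability vector $\alpha$ with at most $M$ coordinates. Its margin on the $i$th example is $\langle\alpha,u_i\rangle$, where $u_i=(y_ih_j(x_i))_j$ has entries $\pm1$. The entropy $\Ent(\alpha)=-\sum_j\alpha_j\ln\alpha_j$ lies in $[0,\ln M]$, and satisfies the following form of Pinsker's inequality:
\begin{equation}\label{eq:mid}
\Ent\Big(\frac{\alpha+\beta}2\Big)\geq\frac{\Ent(\alpha)+\Ent(\beta)}2+\frac{\|\beta-\alpha\|_1^2}{8}.
\end{equation}
Indeed, let $w=\beta-\alpha$. For $0<s<1$, the second derivative of $\Ent(\alpha+sw)$ is $-\sum_{j\colon w_j\neq0}w_j^2/(\alpha_j+sw_j)$, which is at most $-\|w\|_1^2$ by Cauchy--Schwarz. So $\Ent(\alpha+sw)+\|w\|_1^2s^2/2$ is concave on $[0,1]$, and this gives Eqn.~\ref{eq:mid}.

We prove the following by induction on $n=|A|$, for all integers $d\geq0$: \emph{if $K$ is a convex set of probability vectors on which $\Ent\leq d\theta^2/8$, then the members of $K$ separate at most $(n+1)^d$ subsets in $A$.} The theorem is the case where $K$ is the whole simplex.

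If $n=0$, there is only one subset. If $d=0$, then $K$ has at most one point by Eqn.~\ref{eq:mid}, and one classifier separates at most one subset. Otherwise, pick $i\in A$ and consider the convex sets
\[
K^-=\{\alpha\in K\colon\langle\alpha,u_i\rangle<0\},\qquad K^+=\{\beta\in K\colon\langle\beta,u_i\rangle\geq\theta\}.
\]
On at least one of them, $\Ent\leq(d-1)\theta^2/8$. For suppose that $\alpha\in K^-$ and $\beta\in K^+$ both exceed this level. Since $\|\beta-\alpha\|_1\geq\langle\beta-\alpha,u_i\rangle\geq\theta$, Eqn.~\ref{eq:mid} shows that their midpoint has entropy above $d\theta^2/8$, although it lies in $K$.

A subset containing $i$ can be separated only by $K^-$, and a subset omitting $i$ only by $K^+$. Apply the induction hypothesis to both sets on $A\setminus\{i\}$. The total count is at most $n^d+n^{d-1}\leq(n+1)^d$.\qed

\subsection{Proof of Theorem~\ref{thm:prod}}\label{sec:pf:prod}

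Multiply out the product, taking $\lambda p$ from the factors in $J$, the indicator term from those in $A\setminus J$, and $1-\lambda$ from the rest:
\[
W_\theta(f,\lambda)=\sum_{A\subseteq[m]}\lambda^{|A|}(1-\lambda)^{m-|A|}\sum_{J\subseteq A}\ p^{|J|}\prod_{i\in A\setminus J}I[y_if(x_i)\geq\theta].
\]
Hold the examples outside $J$ fixed, and draw those in $J$ independently from $D$. The summand of the inner sum is exactly the probability that $f$ then separates $J$ in $A$. It is therefore at most the probability $P_{A,J}$ that \emph{some} voting classifier does so. This is a function of the examples outside $J$, and does not depend on $f$. Also $\binom{m}{a}\lambda^a(1-\lambda)^{m-a}\leq1$ by the binomial theorem. Hence, for every sample,
\[
\sup_{f,\lambda}W_\theta(f,\lambda)\leq\sum_{A\subseteq[m]}\binom{m}{|A|}^{-1}\sum_{J\subseteq A}P_{A,J}.
\]
By independence, $E[P_{A,J}]$ is the probability over $S$ that some voting classifier separates $J$ in $A$. Thus $\sum_{J\subseteq A}E[P_{A,J}]=E[N_\theta(A)]\leq B$. Finally, $\sum_A\binom{m}{|A|}^{-1}=m+1$.\qed

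\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf:main}

We first check that a small product forces a small error.

\begin{lemma}\label{lem:calc}
Fix $S$, $f$, $\theta$ and $\nu\geq0$. If $W_\theta(f,\lambda)\leq e^\nu$ for all $\lambda\in[0,1]$, then Eqn.~\ref{eq:main} holds.
\end{lemma}

\begin{pf}
We may assume that $\Delta=p-q>0$. Put $v=p(1-q)$, so that $\Delta\leq v$ and $p(1-p)=v-p\Delta$. The function
\[
F(\lambda)=\frac1m\ln W_\theta(f,\lambda)=(1-q)\ln(1+\lambda p)+q\ln(1-\lambda+\lambda p)
\]
vanishes at $0$. For $0\leq\lambda\leq\Delta/v$, we have $0<1-\lambda+\lambda p\leq1$ and
\[
F'(\lambda)=\frac{\Delta-\lambda p(1-p)}{(1+\lambda p)(1-\lambda+\lambda p)}=\frac{\Delta-\lambda v/(1+\lambda p)}{1-\lambda+\lambda p}\geq\Delta-\lambda v .
\]
Integration gives $\nu/m\geq F(\Delta/v)\geq\Delta^2/(2v)$. Since $v\leq q(1-q)+\Delta$, it follows that $\Delta^2\leq(2\nu/m)\big(q(1-q)+\Delta\big)$. This proves Eqn.~\ref{eq:main}, because $\Delta^2\leq a+b\Delta$ with $a,b\geq0$ implies $\Delta\leq\sqrt a+b$.
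\end{pf}

\noindent\textit{Proof of Theorem~\ref{thm:main}:} For $d\in[m]$, let $\theta_d=\sqrt{8(\ln M)/d}$. Theorems~\ref{thm:count} and~\ref{thm:prod} give
\[
E\Big[\sup_{f,\lambda}W_{\theta_d}(f,\lambda)\Big]\leq(m+1)^{d+1}\leq m^{d+2},
\]
where we used $(1+1/m)^{m+1}\leq4\leq m$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\sup_{f,\lambda}W_{\theta_d}(f,\lambda)\leq m^{d+3}/\delta\qquad\text{for all }d\in[m].
\]
Suppose this holds. Given $\theta>0$, let $d=\lfloor8(\ln M)/\theta^2\rfloor+1$, so that $m^{d+3}/\delta\leq e^\nu$. If $d>m$, then $\nu>m$ and Eqn.~\ref{eq:main} is trivial. Otherwise $\theta_d\leq\theta$, and so $W_\theta(f,\lambda)\leq W_{\theta_d}(f,\lambda)\leq e^\nu$ for all $f$ and $\lambda$. Lemma~\ref{lem:calc} completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:gz}}\label{sec:pf:cor}

For $\theta\in(0,1]$ we have $4\leq8\theta^{-2}\ln2$, and therefore
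\begin{equation}\label{eq:numu}
\nu\leq8\theta^{-2}\ln m\ln(2M)+\ln(1/\delta).
\end{equation}
With $M=|\cH|$, this shows that $\nu\leq\mu$ in both Theorems~\ref{thm:gz1} and~\ref{thm:gz2}. Moreover, $q(1-q)\leq\hat{\mathcal I}(\theta)\leq q$. So Eqn.~\ref{eq:main} gives, for all $f$ and $\theta\in(0,1]$ at once,
\[
p\leq q+\frac{7\mu}{3m}+\sqrt{\frac{3\mu}{m}\hat{\mathcal I}(\theta)}\leq q+\frac{7\mu}{3m}+\sqrt{\frac{3\mu}{m}\,q}.
\]
The remaining terms of the two theorems are nonnegative, so both follow on taking the infimum over $\theta$.

For the VC versions we use the lemma of \citet{Sau72}: a family of subsets of a set of at most $m$ points, with VC-dimension at most $k\in[m]$, has at most $(em/k)^k$ members. It allows the choice $M=(em/V)^V$. Eqn.~\ref{eq:numu} again gives $\nu\leq\mu$ in both versions, and the same comparison applies.\qed

\subsection{Proof of Theorem~\ref{thm:vc}}\label{sec:pf:vc}

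Here, and only here, we quote the chaining bound for VC classes \citep[see][Chapters 3 and 4]{DL01}. It states that, for a universal constant $c_0$, any $k$ points $x_i$ and independent uniform signs $\sigma_i$, we have $E_\sigma\sup_{h\in\cH}\sum_i\sigma_ih(x_i)\leq c_0\sqrt{Vk}$. Put $c=4c_0^2$.

We count as in \citet{Hog26}. Suppose that the subsets separated in $A$ shatter a set $T\subseteq A$ of size $k$. For each $\sigma\in\{-1,+1\}^T$, some $f\in\CH$ then satisfies $\sum_{i\in T}\sigma_i(y_if(x_i)-\theta/2)\geq k\theta/2$. Since $f$ is an average of base classifiers, some $h\in\cH$ satisfies the same inequality. Averaging over $\sigma$ gives $k\theta/2\leq c_0\sqrt{Vk}$, that is, $k\leq cV/\theta^2$.

For $d\in[m]$ and $\theta_d=\sqrt{cV/d}$, Sauer's lemma thus gives $N_{\theta_d}(A)\leq B_d$, where $B_d=(em/d)^d\geq em\geq m+1$. By Theorem~\ref{thm:prod}, Markov's inequality and a union bound, with probability at least $1-\delta$,
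\[
\sup_{f,\lambda}W_{\theta_d}(f,\lambda)\leq m(m+1)B_d/\delta\leq B_d^3/\delta\qquad\text{for all }d\in[m].
\]
For $d=\lceil cV/\theta^2\rceil\leq m$ we have $\theta_d\leq\theta$, so Lemma~\ref{lem:calc} applies with $e^\nu=B_d^3/\delta$.\qed

\section{Conclusion}\label{sec:con}

The margin bound of \citet{GZ13} follows from the fact that voting classifiers can split a set of examples into errors and large-margin examples in only a few ways. We proved this fact by an induction on the examples, and converted it into a generalization bound by expanding a product. The resulting inequality contains all four of their main margin bounds, with smaller constants.

The proof of Theorem~\ref{thm:prod} uses no property of voting classifiers, so it applies to any class whose separated subsets can be counted. We do not know whether an equally short argument gives the optimal logarithmic factors of \citet{LS25}.

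\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(2009)]{BPS09}
Ben-David, S., P\'al, D., Shalev-Shwartz, S., 2009. Agnostic online learning. In: Proceedings of COLT.

\bibitem[Biggs and Guedj(2022)]{BG22}
Biggs, F., Guedj, B., 2022. On margins and derandomisation in PAC-Bayes. In: Proceedings of AISTATS. arXiv:2107.03955.

\bibitem[Biggs et~al.(2022)]{BZG22}
Biggs, F., Zantedeschi, V., Guedj, B., 2022. On margins and generalisation for voting classifiers. In: Advances in Neural Information Processing Systems 35. arXiv:2206.04607.

\bibitem[Breiman(1999)]{Bre99}
Breiman, L., 1999. Prediction games and arcing algorithms. Neural Computation 11, 1493--1517.

\bibitem[Clarkson and Shor(1989)]{CS89}
Clarkson, K.~L., Shor, P.~W., 1989. Applications of random sampling in computational geometry, II. Discrete \& Computational Geometry 4, 387--421.

\bibitem[Devroye and Lugosi(2001)]{DL01}
Devroye, L., Lugosi, G., 2001. Combinatorial Methods in Density Estimation. Springer, New York.

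\bibitem[Freund and Schapire(1997)]{FS97}
Freund, Y., Schapire, R.~E., 1997. A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences 55, 119--139.

\bibitem[Gao and Zhou(2013)]{GZ13}
Gao, W., Zhou, Z.-H., 2013. On the doubt about margin explanation of boosting. Artificial Intelligence 203, 1--18. arXiv:1009.3613.

\bibitem[Hanneke and Kontorovich(2026)]{HK26}
Hanneke, S., Kontorovich, A., 2026. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

\bibitem[H{\o}gsgaard(2026)]{Hog26}
H{\o}gsgaard, M.~M., 2026. Tight generalization bound for AdaBoost. arXiv:2607.26838.

\bibitem[H{\o}gsgaard and Larsen(2025)]{HL25}
H{\o}gsgaard, M.~M., Larsen, K.~G., 2025. Improved margin generalization bounds for voting classifiers. In: Proceedings of COLT, pp.~2822--2855.

\bibitem[Langford et~al.(2001)]{LSM01}
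Langford, J., Seeger, M., Megiddo, N., 2001. An improved predictive accuracy bound for averaging classifiers. In: Proceedings of ICML, pp.~290--297.

\bibitem[Larsen and Schalburg(2025)]{LS25}
Larsen, K.~G., Schalburg, N., 2025. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

\bibitem[Littlestone(1988)]{Lit88}
Littlestone, N., 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning 2, 285--318.

\bibitem[Sauer(1972)]{Sau72}
Sauer, N., 1972. On the density of families of sets. Journal of Combinatorial Theory, Series A 13, 145--147.

\bibitem[Schapire et~al.(1998)]{SFBL98}
Schapire, R.~E., Freund, Y., Bartlett, P., Lee, W.~S., 1998. Boosting the margin: A new explanation for the effectiveness of voting methods. Annals of Statistics 26, 1651--1686.

\bibitem[Waudby-Smith and Ramdas(2024)]{WR24}
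Waudby-Smith, I., Ramdas, A., 2024. Estimating means of bounded random variables by betting. Journal of the Royal Statistical Society, Series B 86, 1--27.

\bibitem[Zhang(2002)]{Zha02}
Zhang, T., 2002. Covering number bounds of certain regularized linear function classes. Journal of Machine Learning Research 2, 527--550.

\end{thebibliography}

\end{document}
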